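# Almost Linear Time Learning-Augmented Algorithms for NP-hard Permutation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study permutation problems with predictions on the relative order of each pair of elements in an optimal solution. Each prediction is independently correct with probability at least $1/2+\epsilon$. Bampis, Escoffier, Fotakis, Patsilinakos and Xefteris (ICML 2025) solve all decomposable and $c$-local problems exactly in this model, in time $n^{O(\epsilon^{-4})}$. We reduce this to $n\cdot 2^{O(1/\epsilon^2+\sqrt{\log n}/\epsilon)}$, counting the evaluation of one cost term as one step. This is $n^{1+o(1)}$ for every fixed $\epsilon$. It remains polynomial for $\epsilon=\Omega(1/\sqrt{\log n})$, where the algorithm asks for $O(n\log n/\epsilon^2)$ predictions. For decomposable objectives given by an oracle, we prove unconditionally that the exponent, the threshold on $\epsilon$ and this number of predictions are optimal up to constant factors.

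## 1 Introduction

A learning-augmented algorithm receives, along with its input, the advice of an imperfect predictor. The framework was formalized for online problems [16] and has since been applied to NP-hard ones. Predictions improve the approximation of MaxCut [6], guide the construction of near-optimal tours [7], and speed up exact exponential algorithms [3].

Closest to this work, Bampis et al. [2] consider problems whose solutions are permutations of $n$ elements. A prediction query on a pair $u,v$ reports which of the two comes first in a fixed optimal solution. The answers are independent, correct with probability at least $1/2+\epsilon$, and cannot be resampled. The main theorem of [2] states that, for constant $\epsilon$, problems with a *decomposable* or *$c$-local* objective can be solved exactly with high probability, in polynomial time and with $O(n\log n)$ queries.

The degree of this polynomial grows with $1/\epsilon$. The algorithm first runs the noisy sorting procedure of Braverman and Mossel [4, 5], which in time $n^{O(\epsilon^{-4})}$ places every element within $d=O(\log n)$ positions of its optimal position. It then runs a dynamic program (DP) with $2^{\Theta(d)}$ states per position. The recent extension to parallel machines [1] has the same dependence on $d$. Geissmann, Leucci, Liu and Penna [11] sort in time $O(n\log n)$ when all pairs have the same error probability, below $1/4$. However, they also show that $d=\Omega(\log n)$ is unavoidable, so better sorting alone does not shrink the DP.

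In this paper, we show that far fewer states are needed, and we determine how many. Throughout,
$$K=\frac1{\epsilon^2}+\frac{\sqrt{\ln n}}{\epsilon}.$$
The value $\epsilon\in(0,1/2)$ is known to the algorithm and may depend on $n$. Both kinds of objectives are sums of $n$ cost terms (Section 3), and an *evaluation* is the computation of one term.

**Theorem 1.** *Fix $\alpha>0$ and $c\ge0$. Every decomposable or $c$-local permutation problem can be solved exactly with probability at least $1-n^{-\alpha}$, using $O(nK^2)$ prediction queries, $n\cdot2^{O(K)}$ evaluations and $n\cdot 2^{O(K)}$ additional time. The hidden constants depend only on $\alpha$ and $c$.*

This strengthens the theorem of [2] in three ways.

- For every fixed $\epsilon$, the number of steps is $n\cdot2^{O(\sqrt{\log n})}=n^{1+o(1)}$. The algorithm remains parsimonious in the sense of [13], with $O(n\log n)$ queries.
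- For every fixed $\eta>0$, the number of steps is at most $2^{O_\eta(1/\epsilon^2)}n^{1+\eta}$, by the AM–GM inequality. The problems are thus fixed-parameter tractable in $1/\epsilon$.
- The advantage may vanish. For $\epsilon=\Omega(1/\sqrt{\log n})$, the number of steps is polynomial and the number of queries is $O(n\log n/\epsilon^2)$.

For fixed $\epsilon$, we obtain total time $n^{1+o(1)}$ for TSP. For Maximum Acyclic Subgraph, Minimum Linear Arrangement and $1|prec|\sum C_j$ with $m$ edges or constraints, we obtain total time $(n+m)n^{o(1)}$.

In Section 5, we show that Theorem 1 is tight for decomposable objectives given by an oracle. For $n^{-1/2}\le\epsilon\le1/4$, any algorithm needs $n\cdot2^{\Omega(K)}$ evaluations, even if it reads all predictions. Any algorithm with polynomially many evaluations needs $\Omega(n\log n/\epsilon^2)$ queries. These bounds concern the class as a whole, and do not exclude faster algorithms for a particular problem such as TSP. Unlike the hardness results of [2], they do not assume the Exponential Time Hypothesis, whose refutation has since been announced (see [14]).

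## 2 Background and Overview

### 2.1 Definitions

Let $A=\{a_1,\dots,a_n\}$. An *order* $\pi$ of $U\subseteq A$ is a listing $\pi(1),\dots,\pi(|U|)$ of its elements. Its *prefixes* are the sets $L_\pi(j)=\{\pi(1),\dots,\pi(j)\}$, for $0\le j\le |U|$. An *interval* of $\pi$ is a set of consecutive elements.

A permutation problem asks for an order of $A$ that minimizes or maximizes an objective $f$. We fix an optimal order $\sigma^*$ and write $\sigma_U$ for its restriction to $U$. The *displacement* of an order $\pi$ of $U$ is the largest difference between the positions of an element in $\pi$ and in $\sigma_U$.

**Definition 2** ([2, 4])**.** The predictions are random variables $q(u,v)=-q(v,u)\in\{-1,1\}$, independent over unordered pairs. If $u$ precedes $v$ in $\sigma^*$, then $\Pr[q(u,v)=1]\ge1/2+\epsilon$.

The probabilities may differ from pair to pair. For a set $E$ of ordered pairs, let $q(E)=\sum_{(u,v)\in E}q(u,v)$. If $E$ is fixed and all its pairs are ordered as in $\sigma^*$, Hoeffding's inequality gives
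$$\Pr\Big[q(E)<2\epsilon|E|-\sqrt{2|E|t}\Big]\le e^{-t}\qquad(t>0).\tag{1}$$

We treat both classes of [2] through the following form, which is that of the bounded-degree permutation problems of Koivisto and Parviainen [15].

**Definition 3.** An objective $f$ is *$c$-incremental* if, for some function $w$,
$$f(\sigma)=\sum_{i=1}^n w\big(L_\sigma(i);\,\sigma(i-c),\dots,\sigma(i)\big),$$
where arguments with a nonpositive index are omitted. An *evaluation* is a call to $w$.

The next notion takes over the role that displacement plays in [2].

**Definition 4.** For sets $S,T$ with $x=|S\setminus T|$ and $y=|T\setminus S|$, let
$$\delta(S,T)=\big(xy\min\{x,y\}\big)^{1/3}.$$
A set $S\subseteq U$ is *$k$-near* an order $\pi$ of $U$ if $\delta(S,T)\le k$ for every prefix $T$ of $\pi$. Two orders of $U$ are *$k$-close* if every prefix of one is $k$-near the other. This relation is symmetric.

We use a unit-cost RAM and set $\lambda=(\alpha+6)\ln n$. Note that $\lambda/\epsilon^2=O(K^2)$ and $\log n=O(K^2)$. We assume that $n$ exceeds a constant depending on $\alpha$, since smaller instances can be solved by exhaustive search.

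### 2.2 Framework Overview

As in [2], the predictions provide a warm start for a DP. Our warm start has a stronger guarantee.

**Theorem 5.** *There are integers $k=O(K)$ and $d=O(K^2)$, and an algorithm using $O(nK^2)$ queries and $n\cdot2^{O(K)}$ time, with the following property. With probability at least $1-n^{-\alpha}$, it outputs an order of $A$ that is $k$-close to $\sigma^*$ and has displacement at most $d$.*

For fixed $\epsilon$, an element may still be misplaced by about $\log n$ positions. However, only $O(\sqrt{\log n})$ elements cross any given cut, and most of them land close to it. This leaves few candidates for each optimal prefix. The count below resembles the use of partition numbers by Fomin and Pilipczuk [10], who run a DP over the small cuts of a tournament.

**Lemma 6.** *Given an order $\pi$ and integers $i\ge0$ and $k\ge1$, one can compute in time $2^{O(k)}$ a list $\mathcal N_k(\pi,i)$ of $2^{O(k)}$ sets of size $i$ that includes every set of size $i$ that is $k$-near $\pi$. Each listed set is given by its $O(k)$ differences from $L_\pi(i)$.*

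*Proof.* Let $S$ be $k$-near $\pi$, with $|S|=i$. Let the elements of $S\setminus L_\pi(i)$ have positions $i+u_1>\dots>i+u_r$. For $T=L_\pi(i+u_t-1)$, we have $|S\setminus T|=t$ and $|T\setminus S|=t+u_t-1\ge\max\{t,u_t\}$. Hence
$$t\le k\quad\text{and}\quad u_t\le k^3/t^2 .$$
For each $s\ge0$ with $2^s\le k$, the numbers $u_t$ with $2^s\le t<2^{s+1}$ therefore form a subset of $[1,k^3/4^s]$ of size at most $2^s$. As $2^s\le k^3/4^s$, there are at most $(ek^3/8^s)^{2^s}$ such subsets. The logarithm of the total number of choices is at most
$$\sum_{s:\,2^s\le k}2^s\Big(1+3\ln\frac{k}{2^s}\Big)\le k\sum_{j\ge0}2^{-j}\big(1+3(j+1)\ln2\big)=O(k).$$
The same argument applies to $L_\pi(i)\setminus S$, with positions $i+1-u_t$ and $T=L_\pi(i+1-u_t)$. We enumerate all choices on both sides and keep those that describe a set of size $i$. ∎

**Lemma 7.** *Let $f$ be $c$-incremental, and let $\pi$ be an order satisfying the conclusion of Theorem 5. Then an order at least as good as $\sigma^*$ can be found with $n\cdot2^{O(K)}$ evaluations and time. Each element is the last argument of at most $2^{O(K)}$ evaluations.*

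*Proof.* We restrict the DP of Held and Karp [12] to the lists. A state of layer $i$ consists of a set $S\in\mathcal N_k(\pi,i)$ and a tuple $(v_{i-c+1},\dots,v_i)$, where $v_j$ is within distance $d$ of position $j$ in $\pi$. Nonpositive indices are omitted.

An arc leaving this state appends an element $v\notin S$ within distance $d$ of position $i+1$, such that $S\cup\{v\}\in\mathcal N_k(\pi,i+1)$. It updates the set and the tuple accordingly, and has weight $w(S\cup\{v\};v_{i-c+1},\dots,v_i,v)$.

Every path from layer $0$ to layer $n$ spells an order $\sigma$ and has weight $f(\sigma)$. By Lemma 6, $\sigma^*$ is one of these paths, so we return a best path. Each layer has $2^{O(k)}(2d+1)^{c+1}=2^{O(K)}$ arcs, and each element is appended in at most $2d+1$ layers. ∎

## 3 Decomposable and $c$-local problems

### 3.1 Decomposition property

In [2], $f$ is *decomposable* if there are functions $g,h$ as follows. Write $S(i,j)=\{\sigma(i),\dots,\sigma(j)\}$ and
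$$g_\sigma(i,j)=g\big(i,j,S(1,i-1),S(j+1,n),(\sigma(i),\dots,\sigma(j))\big).$$
Then $f(\sigma)=g_\sigma(1,n)$, and for all $i<s<j$,
$$g_\sigma(i,j)=g_\sigma(i,s)+g_\sigma(s+1,j)+h\big(S(1,i-1),S(j+1,n),S(i,s),S(s+1,j)\big).$$

**Lemma 8.** *A decomposable objective is $0$-incremental, and an evaluation needs at most one call to $g$ and one to $h$.*

*Proof.* The recurrence with $i=1$ and $s=j-1$, for $j=n,\dots,3$, gives
$$f(\sigma)=g_\sigma(1,2)+\sum_{j=3}^n\Big(g_\sigma(j,j)+h\big(\emptyset,S(j+1,n),S(1,j-1),\{\sigma(j)\}\big)\Big).$$
The summand of index $j$ is determined by $L_\sigma(j)$ and $\sigma(j)$. Likewise, $g_\sigma(1,2)$ is determined by $L_\sigma(2)$ and $\sigma(2)$. ∎

For the three examples of [2], the terms can be written directly.

**Maximum Acyclic Subgraph.** Let $w(S;v)$ be the number of arcs from $S$ to $v$.

**Minimum Linear Arrangement.** Let $w(S;v)=|S|\cdot(|N(v)\cap S|-|N(v)\setminus S|)$, where $N(v)$ is the neighborhood of $v$.

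**Single-machine sum of completion times.** Let $w(S;v)=(n-|S|+1)p_v$, where $p_v$ is the processing time of $v$. Set $w(S;v)=\infty$ if a predecessor of $v$ is outside $S$.

Membership in a listed set can be tested in time $O(k)$, so each of these terms takes time $O(k(1+\deg v))$. By the last statement of Lemma 7, the total time is $(n+m)2^{O(K)}$.

### 3.2 $c$-locality

An objective is *$c$-local* [2] if it has the form of Definition 3 with $w$ independent of its first argument. It is thus $c$-incremental.

**TSP.** To account for the closing edge, we try each of the first $d+1$ elements of $\pi$ as the initial vertex. The first term enforces this choice, and the last term includes the distance back to it. With random access to the distances, the total time is $n\cdot2^{O(K)}$.

**Keyword auctions with externalities.** With window size $c$, the contribution of an ad depends on the $c$ preceding ads and on its slot, which is $|S|$. This objective is also $c$-incremental.

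## 4 Proof of Theorem 1

By Lemmas 7 and 8, it remains to prove Theorem 5. We first show that a local optimality condition forces an order to be close to $\sigma^*$ (Lemma 9). We then compute an order satisfying this condition from a roughly sorted one (Lemma 11). Finally, we obtain roughly sorted orders by insertion (Lemma 12).

### 4.1 Stable orders

Let $\pi$ be an order of $U$, $J$ an interval of $\pi$, and $S$ a prefix of $\sigma_U$. Define
$$F(J,S)=\{(u,v): u\in J\cap S,\ v\in J\setminus S,\ v\text{ precedes }u\text{ in }\pi\}.$$
Moving $J\cap S$ to the front of $J$, while keeping the order inside $J\cap S$ and inside $J\setminus S$, reverses exactly these pairs. Each of them goes from wrong to right, so (1) applies even with unequal error probabilities. We call $\pi$ *stable* if $q(F(J,S))\le0$ for all $J$ and $S$.

Braverman and Mossel use this move with $J=U$ for the Mallows model [5, Lemma 21]. We apply it to an interval chosen by an extremal argument. To control the noise we use a dyadic decomposition, as Fernandez de la Vega [9] does for random tournaments.

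**Lemma 9.** *There are positive integers $k=O(K)$ and $d=O(K^2)$, depending only on $n,\epsilon,\alpha$, such that the following holds for each fixed $U\subseteq A$. With probability at least $1-n^4e^{-\lambda}$, every stable order of $U$ is $k$-close to $\sigma_U$ and has displacement at most $d$.*

*Proof.* Write $\sigma=\sigma_U$.

**Step 1: the good event.** Fix integers $i,\kappa,b,\ell\in[1,n]$ with $i\le|U|$ and $b\le\kappa^3$, and let $S=L_\sigma(i)$. Consider the chains
$$T_0\subseteq T_1\subseteq\dots\subseteq T_{2^\ell}\subseteq U$$
whose members are $\kappa$-near $\sigma$ and have sizes in $[i-4b,i+4b]$. With $J_t=T_t\setminus T_{t-1}$, such a chain defines a set of correctly ordered pairs
$$E=\bigcup_{t=1}^{2^{\ell-1}}(J_{2t}\cap S)\times(J_{2t-1}\setminus S).\tag{2}$$

By Lemma 6, each $T_t$ has at most $(8\kappa^3+1)2^{O(\kappa)}=2^{O(\kappa)}$ possible values. A chain can be specified by listing its members. It can also be specified by $T_0$, $T_{2^\ell}$, and an $\ell$-bit label for each of the at most $8b$ elements of $T_{2^\ell}\setminus T_0$. So, for an absolute constant $C$, there are at most $e^{H_\ell}$ chains, where
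$$H_\ell=C\min\{2^\ell\kappa,\ \kappa+\ell b\}.$$

These chains do not depend on the predictions. By (1) and a union bound, with probability at least $1-n^4e^{-\lambda}$, all parameters and all chains satisfy
$$q(E)\ge2\epsilon|E|-\sqrt{2|E|(H_\ell+\lambda)}.\tag{3}$$
Assume this event. Let $\pi\ne\sigma$ be stable, and from now on let $\kappa\ge1$ be the least integer such that $\pi$ and $\sigma$ are $\kappa$-close.

**Step 2: choosing the interval.** Let $\Phi(x,y)$ be either $xy\min\{x,y\}$ or $xy\max\{x,y\}$. We will use both. Each is symmetric and nondecreasing in its arguments, and
$$\Phi(x/2,ty)\ge(t/4)\,\Phi(x,y)\qquad\text{for }t\ge1.\tag{4}$$

Choose $S=L_\sigma(i)$ and $j$ to maximize $\Phi(|S\setminus L_\pi(j)|,|L_\pi(j)\setminus S|)$. For this $S$, let $x_t=|S\setminus L_\pi(t)|$ and $y_t=|L_\pi(t)\setminus S|$. Then $x_t$ is nonincreasing, $y_t$ is nondecreasing, and $y_t-x_t=t-i$. Put
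$$x=x_j,\quad y=y_j,\quad a=\min\{x,y\},\quad b=\max\{x,y\}.$$
Since $\pi\ne\sigma$, we have $a\ge1$, and so $b\le a^2b\le\kappa^3$.

Let $r$ be the position of the $\lceil x/2\rceil$-th element of $S$ after position $j$. Let $p$ be the position of the $\lceil y/2\rceil$-th element outside $S$, scanning leftwards from position $j$ inclusive.

As $x_{r-1}\ge x/2$, maximality and (4) give $y_r=y_{r-1}\le4y$. Symmetrically, $y_p\ge y/2$ gives $x_{p-1}=x_p\le4x$. Hence, for $J=\{\pi(p),\dots,\pi(r)\}$ and $F=F(J,S)$,
$$|J\cap S|\le4x,\qquad|J\setminus S|\le4y,\qquad|F|\ge\lceil x/2\rceil\lceil y/2\rceil\ge ab/4.$$
Moreover, $|t-i|=|y_t-x_t|\le4b$ whenever $p-1\le t\le r$.

**Step 3: decomposing $F$.** One of $J\cap S$ and $J\setminus S$ has at most $4a$ elements. Color it red, and color the other, which has at most $4b$ elements, blue. Every pair of $F$ has one element of each color.

Let $\ell_0=\lceil\log_2(4a)\rceil$, so that $2^{\ell_0}<8a$. We split $J$ in $\ell_0+2$ rounds. Each round cuts every current part into two intervals, possibly empty. The first $\ell_0$ rounds divide the red elements of each part as evenly as possible, which leaves at most one per part. The last two rounds cut just before and just after that element, and cut parts with no red element arbitrarily.

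Every pair of $F$ is separated in some round. Let $F_\ell$ be the set of those separated in round $\ell$. Before this round, each part has at most $2^{\ell_0+2-\ell}$ red elements, so
$$|F_\ell|\le4b\cdot2^{\ell_0+2-\ell}\le128\,ab\,2^{-\ell}.$$
The boundaries of the $2^\ell$ parts after round $\ell$ define a chain of prefixes of $\pi$. These are $\kappa$-near $\sigma$ and have sizes within $4b$ of $i$, and $F_\ell$ is the set (2) of this chain. Summing (3) over $\ell$ and using stability,
$$0\ge q(F)\ge\frac{\epsilon ab}{2}-16\sqrt{ab}\sum_{\ell=1}^{\ell_0+2}\sqrt{2^{-\ell}(H_\ell+\lambda)}.$$
Therefore, for either choice of $\Phi$,
$$\epsilon\sqrt{ab}\le32\sum_{\ell=1}^{\ell_0+2}\sqrt{2^{-\ell}H_\ell}+80\sqrt\lambda.\tag{5}$$

**Step 4: closeness.** Take $\Phi=xy\min\{x,y\}$. Then $\kappa=\lceil(a^2b)^{1/3}\rceil$, so $\kappa\le b$ and $a^2b\ge\kappa^3/8$. It follows that
$$ab=\sqrt{a^2b}\,\sqrt b\ge\kappa\sqrt{\kappa b}/3.$$
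Bounding a minimum by a geometric mean gives $H_\ell\le C\sqrt{2^\ell\kappa\cdot2\ell b}$. Since $\sum_\ell(\ell2^{-\ell})^{1/4}$ converges, (5) yields $\epsilon^2ab=O(\sqrt{\kappa b}+\lambda)$. Dividing by $\sqrt{\kappa b}\ge\kappa$, we get $\epsilon^2\kappa=O(1+\lambda/\kappa)$. Hence
$$\kappa=O\big(1/\epsilon^2+\sqrt\lambda/\epsilon\big)=O(K).$$

**Step 5: displacement.** Now take $\Phi=xy\max\{x,y\}$, with its own values $a,b$. We have $2^{-\ell}H_\ell\le C\kappa$ and $(\ell_0+2)^2=O(\sqrt a)$. So (5) gives $\epsilon^2ab=O(\kappa\sqrt a+\lambda)$, and
$$b\sqrt a=O\big((\kappa+\lambda)/\epsilon^2\big)=O(K^2).$$
Suppose that an element has position $s$ in one of $\sigma,\pi$ and position $s+t$ in the other, with $t\ge1$. Take the prefix of size $s$ of the former and the prefix of size $s+t-1$ of the latter. Their two differences have sizes at least $1$ and at least $t$. By maximality, $t^2=\Phi(1,t)\le ab^2$, so $t=O(K^2)$. ∎

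The integers $k$ and $d$ are fixed for the rest of this section.

### 4.2 Computing a stable order

**Lemma 10.** *Let $\sigma$ and $\pi$ be $k$-close orders. A set that is $k$-near $\sigma$ is $3k$-near $\pi$.*

*Proof.* It suffices to show that $\delta(T,T')\le3k$ whenever $T$ and $T'$ are both $k$-near $\sigma$. Assume that $s=|T|\le t=|T'|$. Let $a=|T\setminus T'|$ and $b=|T'\setminus T|=a+t-s$. We may assume $a\ge1$.

Let $S$ be the prefix of $\sigma$ of size $\lfloor(s+t)/2\rfloor$. Then $|T\setminus S|+|S\setminus T'|\ge a$. If $|T\setminus S|\ge a/2$, then
$$|S\setminus T|=|T\setminus S|+\lfloor(t-s)/2\rfloor\ge\max\{1,(b-1)/2\}\ge b/3.$$
Otherwise $|S\setminus T'|\ge a/2$, and $|T'\setminus S|=|S\setminus T'|+\lceil(t-s)/2\rceil\ge b/2$. So one of $\delta(S,T)$ and $\delta(S,T')$ is at least $\delta(T,T')/3$. ∎

For $W\subseteq A$, let $\mathcal T(W)$ be the binary tree of sets obtained by repeatedly halving $W$ according to the indices of its elements. We call $W$ *good* if the conclusion of Lemma 9 holds for all sets of $\mathcal T(W)$. An order $\rho$ of $W$ is *$D$-sorted* if any two elements more than $D$ positions apart in $\rho$ are ordered as in $\sigma^*$.

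**Lemma 11.** *Given a $D$-sorted order $\rho$ of a good set $W$, with $D=O(K^2)$, one can compute a stable order of $W$ using at most $D|W|$ queries, all inside $W$, and $|W|\cdot2^{O(K)}$ time.*

*Proof.* Call a pair *short* if its elements are at most $D$ positions apart in $\rho$, and *long* otherwise. We query all short pairs. An order of $U\subseteq W$ is *admissible* if it agrees with $\rho$ on all long pairs. Its *score* is the sum of $q(u,v)$ over the short pairs in which it puts $u$ before $v$.

An admissible order of maximum score is stable. Indeed, it orders the pairs of $F(J,S)$ incorrectly, so they are all short. Reversing them gives an admissible order and adds $2q(F(J,S))$ to the score.

We compute an admissible order of maximum score for each $U\in\mathcal T(W)$, starting from the singletons. Let $U$ have children $U_1,U_2$, with computed orders $\pi_1,\pi_2$. Let $T$ be the prefix of size $i$ of an admissible order of $U$ of maximum score. Two facts restrict $T$.

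- Since $W$ is good, $T$ is $k$-near $\sigma_U$. Intersecting two sets with $U_t$ cannot increase $\delta$, so $T\cap U_t$ is $k$-near $\sigma_{U_t}$. Also, $\pi_t$ is $k$-close to $\sigma_{U_t}$. By Lemma 10, $T\cap U_t$ is $3k$-near $\pi_t$, for $t=1,2$.
- Let $\rho_U$ be the restriction of $\rho$ to $U$. Each element forms short pairs with at most $D$ elements on each side, so an admissible order moves it by at most $D$ positions from $\rho_U$. Hence $T$ is obtained from $L_{\rho_U}(i)$ by exchanging at most $D$ elements, and $|T\cap U_1|$ is within $D$ of $|L_{\rho_U}(i)\cap U_1|$.

We build a layered graph. Layer $i$ contains the sets $T_1\cup T_2$ with $T_t\in\mathcal N_{3k}(\pi_t,i_t)$, where $i_1+i_2=i$ and $i_1$ is within $D$ of $|L_{\rho_U}(i)\cap U_1|$. We discard a set if, for some long pair in $U$, it contains the element that is later in $\rho$ but not the earlier one. There is an arc from $T$ to $T\cup\{v\}$ whenever both sets remain. Its weight is the sum of $q(u,v)$ over all $u\in T$ that form a short pair with $v$.

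Each path from $\emptyset$ to $U$ spells an admissible order, and its weight is the score of that order. By the two facts and Lemma 6, every admissible order of maximum score is such a path. So a longest path gives the required order.

Each layer has $(2D+1)2^{O(k)}=2^{O(K)}$ sets. We store a set by its differences from $L_{\rho_U}(i)$. To find them, note that $T_t$ differs from $L_{\pi_t}(i_t)$ in $O(k)$ known elements. As $\pi_t$ is admissible, $L_{\pi_t}(i_t)$ differs from $L_{\rho_U}(i)\cap U_t$ only within distance $D$ of position $i_t$ in $\rho_{U_t}$. Constructing a set, testing whether to discard it, and testing or weighting an arc thus take time $K^{O(1)}$.

The node $U$ therefore costs $|U|\cdot2^{O(K)}$. The tree has depth $O(\log n)=O(K^2)$, which gives the claimed time. ∎

### 4.3 Inserting the elements

The remaining part follows known lines. The backtracking walk is due to Feige, Raghavan, Peleg and Upfal [8], and was adapted to persistent errors in [4, 11]. Searching in interleaved families of blocks, and alternating batch insertions with re-sorting, are ideas of [11]. We give the proofs because we need the dependence on $\epsilon$.

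**Lemma 12.** *There is an integer $\Delta=O(K^2)$, with $\Delta\ge\max\{d,\lambda\}$, such that the following holds. Let $\pi$ be a fixed order of $W$ with displacement at most $d$. Let $v\notin W$, and let $r$ be the number of elements of $W$ that precede $v$ in $\sigma^*$. With $O(K^2)$ time and queries between $v$ and $W$, one can estimate $r$ within $\Delta$, except with probability $5e^{-\lambda}$.*

*Proof.* Let $\nu$ be the least odd integer that is at least $2/\epsilon^2$. Let $R=\lceil25\lambda\rceil$, $B=\max\{2d,\nu R\}$ and $\Delta=5B$. Cut $\pi$ into consecutive blocks of $B$ elements, numbered from 1, and ignore a final incomplete block. Divide the blocks into five classes according to their number modulo 5.

Elements at positions at most $r-d$ precede $v$ in $\sigma^*$, and those at positions above $r+d$ follow it. The positions in between meet at most two blocks. So at least three classes are *clean*, meaning that their blocks avoid these positions.

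In a clean class, let $z$ be the number of the last block that precedes $v$, with $z=0$ if there is none. The next block of the class either does not exist or starts after position $r+d$. Thus $zB\le r\le(z+5)B$. We search for $z$ in each class and return the median of the five resulting values $zB$. It suffices to show that the search fails in a clean class with probability at most $e^{-\lambda}$.

A *probe* of a block compares $v$ with $\nu$ unused elements of the block and takes the majority. In a clean class, it errs with probability at most $e^{-2\nu\epsilon^2}\le e^{-4}$, conditionally on the past.

Consider an implicit balanced binary tree whose leaves are the gaps between the blocks of the class, including the two outer gaps. Each node represents a range of gaps. Below each leaf, attach an infinite path of nodes representing the same gap. We walk for $R$ steps from the root. At each step we probe the blocks that bound the current range, where they exist.

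- If a probe places $v$ outside the range, we move to the parent.
- Otherwise we move to a child. If there are two children, we choose by probing the block that separates them.

Each block is probed at most once per step, so $B\ge\nu R$ elements suffice.

Consider the node at depth $R$ below the correct leaf. A step with no erroneous probe decreases our distance to it by one, and any other step increases it by at most one. A step has an erroneous probe with conditional probability at most $3e^{-4}<0.1$. By the Azuma–Hoeffding inequality, at most $R/4$ steps have one, except with probability $e^{-2(0.15)^2R}\le e^{-\lambda}$.

In that case the final distance is at most $R/2$. The binary tree has height at most $\lceil\log_2(n+1)\rceil\le R/2$, so the final node represents the correct gap and determines $z$. A walk that ends at a node representing several gaps returns an arbitrary value. ∎

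*Proof of Theorem 5.* Let $A_0=A$. Form $A_{s+1}$ by keeping each element of $A_s$ independently with probability $1/2$, until the empty set is reached. Let $D=16\Delta+8$. We use three events.

1. $\sum_s|A_s|\le4n$. This fails only if $4n$ fair coins give fewer than $n$ heads, which has probability at most $e^{-n/2}$.
2. For $s<4n$, every interval of $D$ elements of $\sigma_{A_s}$ contains at least $D/4$ elements of $A_{s+1}$. This fails with probability at most $4n^2e^{-D/8}\le4n^2e^{-\lambda}$.
3. Every $A_s$ is good. Under event 1, the trees $\mathcal T(A_s)$ contain at most $8n$ sets, chosen independently of the predictions. By Lemma 9, this event then fails with probability at most $8n^5e^{-\lambda}$.

Starting from the empty set, we compute a stable order $\pi_s$ of each $A_s$. Suppose that $\pi_{s+1}$ is stable, so that it has displacement at most $d$ by event 3. For $v\in A_s$, let $r(v)$ be the number of elements of $A_{s+1}$ that equal $v$ or precede it in $\sigma^*$. We estimate it by $\hat r(v)$, which is the position of $v$ in $\pi_{s+1}$ if $v\in A_{s+1}$, and is given by Lemma 12 otherwise.

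The order $\pi_{s+1}$ depends only on the sampling and on the predictions inside $A_{s+1}$. Conditioning on these alone, Lemma 12 applies whenever $\pi_{s+1}$ has displacement at most $d$. Each element is searched for once in the whole algorithm. So the probability that some search in an order of displacement at most $d$ fails is at most $5ne^{-\lambda}$. Outside this event, $|\hat r(v)-r(v)|\le\Delta$ for all $v\in A_s$.

Let $\rho$ list $A_s$ by nondecreasing $\hat r$. We claim that $\rho$ is $D$-sorted. Suppose that $u$ precedes $v$ in $\rho$ but follows it in $\sigma^*$, so that $r(v)\le r(u)$. Every element $z$ from $u$ to $v$ in $\rho$ satisfies
$$r(u)-2\Delta\le r(z)\le r(v)+2\Delta\le r(u)+2\Delta .$$
The elements with $|r(z)-r(u)|\le2\Delta$ form an interval of $\sigma_{A_s}$ that contains at most $4\Delta+1<D/4$ elements of $A_{s+1}$. By event 2, this interval has fewer than $D$ elements, which proves the claim. Lemma 11 now gives a stable order $\pi_s$.

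We output $\pi_0$, which has the required properties because $A_0$ is good. The total failure probability is $e^{-n/2}+O(n^5e^{-\lambda})\le n^{-\alpha}$.

Stage $s$ takes $O(|A_s|K^2)$ queries and $|A_s|\cdot2^{O(K)}$ time, so event 1 gives the stated totals. If the algorithm exceeds these budgets or finds no path in some DP, it stops and outputs an arbitrary order. This proves Theorem 5, and with it Theorem 1. ∎

## 5 About the optimality of Theorem 1

Both lower bounds use the following problem, which we call *Marked Prefixes*. Some subsets of $A$ are marked, and the goal is to find an order with as many marked prefixes as possible. The objective is decomposable: let $g_\sigma(i,j)$ count the marked sets among $L_\sigma(i),\dots,L_\sigma(j)$, and let $h=0$. An evaluation *tests* whether one set is marked, and this is the only access to the instance.

An algorithm *solves* the problem if it outputs an optimal order with probability at least $2/3$, for every instance, every optimal $\sigma^*$ and all predictions as in Definition 2. Numbers of tests and queries are counted in the worst case. The proofs only use predictions that are correct with probability exactly $1/2+\epsilon$.

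For probability measures $P$ and $P'$ with the same support and an event $Z$, the Cauchy–Schwarz inequality gives
$$P(Z)^2\le P'(Z)\cdot\mathbb E_{P'}\big[(dP/dP')^2\big].\tag{6}$$

### 5.1 The number of evaluations

**Proposition 13.** *There is an absolute constant $\gamma>0$ such that, for large $n$ and $n^{-1/2}\le\epsilon\le1/4$, every algorithm that solves Marked Prefixes makes at least $n\cdot2^{\gamma K}$ tests, even if it reads all predictions.*

*Proof.* For an integer $m$ chosen below, cut $a_1,\dots,a_n$ into $N=\lfloor n/(2m)\rfloor$ consecutive blocks of size $2m$ and a remainder. A *candidate* of block $b$ consists of all earlier blocks and $m$ elements of block $b$. Each block has $M=\binom{2m}{m}\ge2^m$ candidates, and we mark at most one of them.

Let $\sigma^*$ follow the indices, except that in a block with a mark, the $m$ selected elements are moved to the front. All marked sets are prefixes of $\sigma^*$, and hence of every optimal order.

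Adding or removing one mark reverses at most $m^2$ pairs of $\sigma^*$. Each reversed pair multiplies the second moment in (6) by
$$\frac{(1/2+\epsilon)^2}{1/2-\epsilon}+\frac{(1/2-\epsilon)^2}{1/2+\epsilon}=1+\frac{16\epsilon^2}{1-4\epsilon^2}\le e^{22\epsilon^2}.$$
Let $P$ and $P'$ be the joint laws of the predictions and the algorithm's coins on two instances that differ in one mark. Then every event $Z$ satisfies
$$P'(Z)\ge\mu P(Z)^2,\qquad\text{where }\mu=e^{-22\epsilon^2m^2}.\tag{7}$$
Suppose that the algorithm makes at most $Q$ tests.

**Case 1: $\epsilon^{-2}\le1000\ln n$.** Take $m=\lfloor\sqrt{\ln n}/(7\epsilon)\rfloor$. Then $m=\Theta(K)$, $m=O(\log n)$ and $\mu\ge n^{-1/2}$. Let the algorithm also test the $N$ prefixes of its output of sizes $m,3m,\dots,(2N-1)m$. It now tests all marked sets with probability at least $2/3$.

Independently for each block $b$, choose a uniform candidate $C_b$ and mark it with probability $1/2$. Let $p_b$ be the probability that $C_b$ is unmarked and untested, and that all marked sets are tested. Given that $C_b$ is unmarked, the run is independent of $C_b$. So the expected number of sets $C_b$ that are unmarked and tested is at most $(Q+N)/M$, and
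$$\sum_bp_b\ge N\Big(\frac23-\frac12\Big)-\frac{Q+N}{M}.$$

Let $G_b$ be the event that $C_b$ is marked and is the only untested marked set. Fix all candidates and all marks except that of $C_b$. Let $Z$ be the set of predictions and coins for which the run with $C_b$ unmarked tests all marked sets but not $C_b$. On $Z$, the run with $C_b$ marked is identical, and $G_b$ occurs. By (7) and Jensen's inequality,
$$\Pr[G_b]\ge\tfrac12\mu(2p_b)^2=2\mu p_b^2 .$$

The events $G_b$ are disjoint. If $Q+N\le NM/12$, then $\sum_bp_b\ge N/12$, and so
$$1\ge2\mu\sum_bp_b^2\ge\mu N/72.$$
This is false for large $n$. Hence $Q>N(M/12-1)\ge n2^{m/2}$.

**Case 2: $\epsilon^{-2}>1000\ln n$.** Take $m=\lfloor1/(100\epsilon^2)\rfloor$. Then $m=\Theta(K)$, $10\ln n-1\le m\le n/2$, and $\mu\ge e^{-0.22m}$. We use only the first block, and let the algorithm also test the prefix of size $m$ of its output.

For a candidate $C$, the runs with no mark and with the single mark $C$ coincide until $C$ is tested, given the same predictions and coins. On the second instance, $C$ is tested with probability at least $2/3$. By (7), it is tested on the first with probability at least $4\mu/9$. Summing over $C$ gives
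$$Q+1\ge\tfrac49\mu M\ge\tfrac49e^{0.47m}.$$
Hence $Q\ge ne^{m/4}$ for large $n$. ∎

In particular, for fixed $\epsilon\le1/4$, the factor $2^{O(\sqrt{\log n})}$ in Theorem 1 cannot be replaced by a polylogarithmic one.

An algorithm for one value of $\epsilon$ also works for larger values, so Proposition 13 excludes polynomially many tests for $\epsilon<n^{-1/2}$ as well. Together with Theorem 1, this shows that polynomially many evaluations suffice for all decomposable problems if and only if $\epsilon=\Omega(1/\sqrt{\log n})$. The threshold is the same with oracles for $f$ and $g$, since $n$ tests simulate a call to either.

### 5.2 The number of prediction queries

**Proposition 14.** *Every algorithm that solves Marked Prefixes with at most $2^{\sqrt n}$ tests makes at least $(1/8-o(1))\,n\ln n/\epsilon^2$ prediction queries.*

*Proof.* Let $b=\lceil\sqrt n\rceil$. Given an order, mark its prefixes whose sizes are positive multiples of $b$. This produces $M\ge n!/b^n$ distinct instances, each with at most $\sqrt n$ marks. Every order is optimal for exactly one of them. Fix an optimal $\sigma^*$ for each.

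Suppose that the algorithm makes at most $Q\le2^{\sqrt n}$ tests and $R$ queries, without repetitions. Replace the predictions by independent fair coins. Under fair coins, the likelihood ratio of one answer is $1\pm2\epsilon$, with conditional second moment $1+4\epsilon^2$. The likelihood ratio of a whole run therefore has second moment at most $e^{4\epsilon^2R}$. By (6), the algorithm still succeeds on each instance with probability at least $\frac49e^{-4\epsilon^2R}$.

Now fix the fair coins and the algorithm's own coins. The output is determined by the times at which a test is positive, so it takes at most $(Q+1)^{\sqrt n}$ values over all instances. The success probability, averaged over the instances, is thus at most $(Q+1)^{\sqrt n}/M$. Comparing the two bounds,
$$4\epsilon^2R\ge\ln M-\sqrt n\ln(Q+1)-O(1)\ge\tfrac12n\ln n-O(n).\qquad∎$$

For $\epsilon=\Omega(1/\sqrt{\log n})$, we have $K^2=\Theta(\log n/\epsilon^2)$. The number of queries in Theorem 1 is therefore optimal, up to a constant factor, in the whole range where polynomially many evaluations suffice.
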